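# Optimal mixing times for time-inhomogeneous Langevin dynamics and the least action principle for incompressible fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin dynamics whose time-dependent diffusion matrix and irreversible drift preserve a smooth Gibbs density in dimension $d\ge2$. The potential need not be convex. The diffusion matrix is bounded by the identity, and the drift has root mean square speed at most $U$. On the torus, we prove that $U$ times the least possible worst-case $L^1$ mixing time converges as $U\to\infty$. The limit is the length of a shortest generalized incompressible flow, in Brenier's sense, that forgets its starting point to the prescribed accuracy. A version for compact sets of starting points holds on $\mathbb R^d$ under a growth condition. On the torus, the length $D_0$ needed for exact independence is finite, and time $(D_0+o(1))/U$ suffices to make the relative Fisher information arbitrarily small from every initial law. Time dependence is essential. On the two-dimensional torus, time-independent coefficients need time at least of order $\sqrt{\log U}/U$. For Gaussian targets they are at least twice as slow, in the limit of large $U$ and then high accuracy.

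## 1. Introduction

Many diffusions share a given Gibbs distribution. One can change the diffusion matrix, add an irreversible drift, and let both vary in time. This freedom is used to accelerate sampling and global optimization. Feng, Zuo and Li [12] analyzed such dynamics through the dissipation of the relative Fisher information under a time-dependent Hessian condition. They asked how the diffusion matrix $a(t,x)$ and the irreversible field $\gamma(t,x)$ should be chosen for the fastest convergence when the potential is not convex.

This paper answers that question at a fixed temperature, to leading order in the strength of the drift. The strength must be constrained, since strong drifts can make relaxation arbitrarily fast [9]. We impose $\|\gamma(t,\cdot)\|_{L^2(\mu)}\le U$, where $\mu$ is the Gibbs measure. For $a=\mathbb I$, this bounds the stationary rate of entropy production by $U^2$. Theorem 3.1 shows that, for $d\geq 2$, the optimal mixing time at accuracy $\varepsilon$ is asymptotic to $D_\varepsilon/U$. On $\mathbb R^d$ this holds under a growth condition, with starting points in increasing compact sets. Here $D_\varepsilon^2$ is a least action in Brenier's variational model of an ideal incompressible fluid [5]. Theorems 6.1 and 6.2 show that time-independent coefficients cannot reach this optimum on the two-dimensional torus, or for Gaussian targets at high accuracy.

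Acceleration by irreversible drifts was studied in [16]. For Gaussian targets, optimal linear coefficients were found in [18, 3], and [3] asks whether time dependence can help further. For non-convex potentials, strong mixing or relaxation enhancing drifts are used in [8, 13]. The case of a constant potential is the problem of stirring a passive scalar at fixed kinetic energy. For one given initial datum and no diffusion, Lin, Thiffeault and Doering [19] proved a lower bound of order $1/U$, which Gebhard [14] improved for one-dimensional data. Hess-Childs and Rowan [15] constructed a bounded field on the flat two-dimensional torus that dissipates all initial data as the diffusivity vanishes. In our units, it mixes in time $O(1/U)$.

In comparison, we identify the exact limit of the optimization problem, for general potentials and for all initial laws at once. We use no curvature condition. Indeed, on the torus with $a=\mathbb I$, the Hessian matrix of [12] has Lebesgue mean zero and cannot be positive definite everywhere.

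The upper bound has two ingredients. The first approximates generalized flows by smooth ones. On the cube with $d\ge3$, this is due to Shnirelman [24] and Ambrosio and Figalli [2]; we give a separate proof that allows a weight, an unbounded domain and $d=2$. The second is a short sequence of shear flows whose transition density is smooth uniformly in $U$.

Section 2 describes the setting, and Section 3 proves the main theorem. Sections 4 and 5 compute the constant for uniform and Gaussian targets. Section 6 treats time-independent coefficients. The Appendix contains two auxiliary estimates.

## 2. Setting

In this section we define the admissible dynamics, the optimal mixing times and the limiting variational problem.

### 2.1. General setting

Let $d\ge2$, and let $\Omega$ be $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ or $\mathbb R^d$. Let $\mu=e^{-V}$ be a probability density with $V\in C^\infty(\Omega)$. On $\mathbb R^d$ we always assume
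$$\liminf_{|x|\to\infty}\,x\cdot\nabla V(x)>d+2. \tag{2.1}$$
In particular, $\mu$ has finite variance. We identify densities with measures and write $\|\cdot\|_1$ for the total mass norm of a signed measure. Markov kernels act on measures from the right.

Consider
$$dX_t=\big(-A\nabla V+\nabla\cdot A-\gamma\big)(t,X_t)\,dt+\sqrt2\,a(t,X_t)\,dB_t,\qquad A=aa^{\mathsf T}. \tag{2.2}$$
The coefficients are smooth apart from finitely many jumps in time. On $\mathbb R^d$, both $a-\mathbb I$ and $\gamma$ vanish outside a compact set. The pair $(a,\gamma)$ is *admissible with speed $U$* if, at every time,
$$0\prec A\preceq\mathbb I,\qquad \nabla\cdot(\mu\gamma)=0,\qquad \|\gamma\|_{L^2(\mu)}\le U .$$
The process is then non-explosive and preserves $\mu$. Write $p_t^x$ for its density when $X_0=x$.

For compact $K\subset\Omega$, define
$$t_*(U,\varepsilon,K)=\inf\Big\{T:\ \sup_{x\in K}\|p^x_T-\mu\|_1\le\varepsilon\ \text{ for some admissible pair with speed }U\Big\}.$$
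On the torus we take $K=\mathbb T^d$ and omit it. There we also define $t_{\mathrm I}(U,\varepsilon)$ by replacing the $L^1$ distance with the relative Fisher information
$$\mathrm I(p\|\mu)=\int\Big|\nabla\log\frac p\mu\Big|^2p\,dx .$$
By convexity, a bound for all starting points is a bound for all initial laws.

### 2.2. Rescaled dynamics

From now on we multiply time by $U$ and put $\kappa=1/U$ and $u=-\gamma/U$. The generator becomes
$$L=\kappa\widetilde L+u\cdot\nabla,\qquad \widetilde Lg=\mu^{-1}\nabla\cdot(\mu A\nabla g),\qquad \|u\|_{L^2(\mu)}\le1. \tag{2.3}$$
The next lemma is the forward-backward decomposition of Lyons and Zheng [21].

**Lemma 2.1.** *Let $X$ have generator (2.3) and $X_0\sim\mu$. Let $g$ be a smooth function on the torus, or a coordinate function (of the lifted process if $\Omega=\mathbb T^d$). Then*
$$\Big\|g(X_t)-g(X_0)-\int_0^t(u\cdot\nabla g)(s,X_s)\,ds\Big\|_{L^2(\mathbb P)}\le\sqrt{2\kappa t}\,\|\nabla g\|_{L^2(\mu)} .$$

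*Proof.* The time-reversed process has the adjoint generator $\kappa\widetilde L-u\cdot\nabla$. Itô's formula in the two time directions gives
$$g(X_t)-g(X_0)=\int_0^t(\kappa\widetilde Lg+u\cdot\nabla g)\,ds+M,$$
$$g(X_0)-g(X_t)=\int_0^t(\kappa\widetilde Lg-u\cdot\nabla g)\,ds+\widehat M .$$
Both martingale terms have second moment at most $2\kappa t\|\nabla g\|_{L^2(\mu)}^2$. Subtract the identities and divide by two. ∎

### 2.3. Generalized incompressible flows

**Definition 2.2.** A *generalized flow* is a process $(Z_t)_{0\le t\le1}$ with absolutely continuous paths such that $Z_t\sim\mu$ for every $t$. Its action is
$$\mathcal A(Z)=\mathbb E\int_0^1|\dot Z_t|^2dt .$$
Its endpoint kernel $q(x,\cdot)$ is the law of $Z_1$ given $Z_0=x$. For $0\le\varepsilon<1$, put
$$D_\varepsilon=\inf\big\{\mathcal A(Z)^{1/2}:\ \|q(x,\cdot)-\mu\|_1\le\varepsilon\ \text{ for a.e. }x\big\}\in[0,\infty].$$

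Thus $D_0^2$ is the least action needed to make $Z_1$ independent of $Z_0$. By duality, the constraint defining $D_\varepsilon$ is equivalent to
$$\Big|\mathbb Ef(Z_0,Z_1)-\iint f\,d\mu\,d\mu\Big|\le\varepsilon\int\sup_y|f(x,y)|\,d\mu(x)\qquad\text{for all }f\in C_c(\Omega^2). \tag{2.4}$$

We fix a smooth chart $\Psi$ that carries $\mu$ to Lebesgue measure. On the torus, Moser's theorem [22] gives such a diffeomorphism of $\mathbb T^d$. On $\mathbb R^d$ we take $\Psi(x)=(\int_0^{x_1}\mu(s,x_2,\dots,x_d)\,ds,x_2,\dots,x_d)$, a diffeomorphism onto an open set.

**Lemma 2.3.**

*(a) Let $Y^n$ be processes of bounded action such that the law of $Y_t^n$ converges weakly to $\mu$ for each $t$. Then a subsequence converges in law to a generalized flow $Z$ with $\mathcal A(Z)\le\limsup\mathcal A(Y^n)$.*

*(b) The infimum $D_\varepsilon$ is attained when finite, and $D_\varepsilon\uparrow D_0$ as $\varepsilon\downarrow0$.*

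*(c) On $(0,1)$, the function $\varepsilon\mapsto D_\varepsilon$ is either identically infinite, or finite and continuous.*

*(d) On the torus, $D_0<\infty$.*

*Proof.* The action bound gives tightness in $C([0,1];\Omega)$, and the action is lower semicontinuous. This proves (a). Condition (2.4) passes to limits in law, so (b) follows.

Mixing the laws of two flows shows that $D_\varepsilon^2$ is convex in $\varepsilon$. If $q$ satisfies the constraint, then $\|\nu q\|_1\le\varepsilon\|\nu\|_1$ for every $\nu\in L^1$ of mass zero. The Markov concatenation of $n$ copies of a flow has endpoint kernel $q^n$, so $D_{\varepsilon^n}\le nD_\varepsilon$. This proves (c).

For (d), take $Z_t=\Psi^{-1}(\Psi(Z_0)+tW)$, with $W$ uniform on $[0,1]^d$ and independent of $Z_0$. ∎

## 3. The optimal mixing time

We state the main theorem and deduce it from two propositions. Their proofs are given in Sections 3.2 and 3.3.

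### 3.1. Main result

**Theorem 3.1 (Optimal mixing time).** *Let $d\ge2$ and $V\in C^\infty(\Omega)$.*

*(i) If $\Omega=\mathbb T^d$, then for every $\varepsilon\in(0,1)$,*
$$\lim_{U\to\infty}U\,t_*(U,\varepsilon)=D_\varepsilon .$$

*(ii) If $\Omega=\mathbb R^d$ and (2.1) holds, then for every $\varepsilon\in(0,1)$,*
$$\sup_K\,\liminf_{U\to\infty}U\,t_*(U,\varepsilon,K)=\sup_K\,\limsup_{U\to\infty}U\,t_*(U,\varepsilon,K)=D_\varepsilon .$$

*(iii) If $\Omega=\mathbb T^d$, then*
$$\limsup_{U\to\infty}U\,t_{\mathrm I}(U,\varepsilon)\le D_0\quad\text{for every }\varepsilon>0,\qquad \lim_{\varepsilon\to0}\,\liminf_{U\to\infty}U\,t_{\mathrm I}(U,\varepsilon)=D_0 .$$

*All the upper bounds are achieved with $a=\mathbb I$.*

The bound in (iii) contains no factor $\log(1/\varepsilon)$ or $\log U$, even for point masses as initial data. The last sentence says that optimizing the diffusion matrix gains nothing at leading order.

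A *stirring field* is a compactly supported field $u(t,x)$ on a bounded time interval, smooth apart from finitely many jumps in time, with $\nabla\cdot(\mu u)=0$. Its *length* is $\int\|u(t,\cdot)\|_{L^2(\mu)}dt$. Its *end map* is its flow at the final time.

**Proposition 3.2 (Smooth approximation).** *Let $Z$ be a generalized flow of finite action. There are stirring fields of lengths at most $\mathcal A(Z)^{1/2}+o(1)$ whose end maps $\Phi_n$ satisfy*
$$\int f\,(g\circ\Phi_n)\,d\mu\longrightarrow\mathbb E[f(Z_0)g(Z_1)]\qquad\text{for all }f\in L^1(\mu),\ g\in L^\infty .$$

**Proposition 3.3 (Uniform smoothing).** *Let $a=\mathbb I$ and $\eta\in(0,1]$, and let $K$ be compact. For all small $\kappa$ there is a stirring field with $|u|\le1$ and duration at most $\eta$, whose transition kernel $G_\kappa$ under (2.3) has the following property.*

- *On $\mathbb T^d$, it has a density $g_\kappa(x,y)$ bounded in $C^2(\mathbb T^d\times\mathbb T^d)$ uniformly in $\kappa$.*
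- *On $\mathbb R^d$, we have $\sup_{x\in K}\|G_\kappa(x,\cdot)-g_\kappa(x,\cdot)\|_1\to0$ as $\kappa\to0$. Here the $g_\kappa$ are sub-probability transition densities, bounded in $C^2(\mathbb R^{2d})$, with a common compact support.*

*Proof of Theorem 3.1.* We prove (i) and (ii) together.

*Lower bound.* Suppose that $T=\sup_K\liminf_U Ut_*(U,\varepsilon,K)$ is finite. Take closed balls $K_n\uparrow\mathbb R^d$, or $K_n=\mathbb T^d$. There are rescaled dynamics with $\kappa_n\to0$ that reach accuracy $\varepsilon$ on $K_n$ at times $T_n\le T+1/n$. Start them from $\mu$, and set
$$Y^n_t=X_0+\int_0^{tT_n}u(s,X_s)\,ds,\qquad 0\le t\le1 .$$
Then $\mathcal A(Y^n)\le T_n^2$. By Lemma 2.1, $\mathbb E|Y_t^n-X_{tT_n}|^2\le2d\kappa_nT_n\to0$. Lemma 2.3(a) gives a limiting generalized flow of action at most $T^2$. For each fixed $f$, the pair $(X_0,X_{T_n})$ satisfies (2.4) when $n$ is large. So the limit satisfies (2.4), and $D_\varepsilon\le T$.

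*Upper bound.* Assume $D_\varepsilon<\infty$. Fix $K$, $\varepsilon'\in(0,\varepsilon)$ and $0<\eta<(\varepsilon-\varepsilon')/5$. Let $Z$ attain $D_{\varepsilon'}$, with endpoint kernel $q$, and apply Proposition 3.2.

Reparametrize each stirring field by the clock $\int(\|u\|_{L^2(\mu)}^2+\eta^2)^{1/2}dt$. For large $n$, it then has speed at most $1$ and duration at most $D_{\varepsilon'}+2\eta$. Let $Q_{n,\kappa}$ be its transition kernel with $a=\mathbb I$. We use the concatenation
$$G_\kappa\,Q_{n,\kappa}\,G'_\kappa ,$$
where the outer kernels come from Proposition 3.3, applied to $K$ and to a set $K'$ chosen next. The total duration is at most $D_{\varepsilon'}+4\eta$.

Uniformly in $x\in K$, the law $G_\kappa(x,\cdot)$ is within $o(1)$ of a fixed set $\mathcal C$ of uniformly Lipschitz probability densities with a common compact support. This set is relatively compact in $L^1$, and $\nu\le C_1\mu$ for all $\nu\in\mathcal C$. Choose $K'$ with $C_1\mu(\Omega\setminus K')\le\eta$. Since $q$ and $Q_{n,\kappa}$ preserve $\mu$, both $\nu q$ and $\nu Q_{n,\kappa}$ give mass at most $\eta$ to $\Omega\setminus K'$.

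For fixed $n$, the diffusion converges in probability to the deterministic flow as $\kappa\to0$, uniformly over compact sets of starting points. Proposition 3.2 and the compactness of $\mathcal C$ therefore give
$$\lim_{n\to\infty}\limsup_{\kappa\to0}\sup_{\nu\in\mathcal C}\|\nu Q_{n,\kappa}-\nu q\|_{\mathrm{BL}}=0, \tag{3.1}$$
where BL denotes the dual bounded Lipschitz norm. By Proposition 3.3,
$$\|(\nu Q_{n,\kappa}-\nu q)G'_\kappa\|_1\le C_2\|\nu Q_{n,\kappa}-\nu q\|_{\mathrm{BL}}+4\eta+o(1),$$
with $C_2$ independent of $n$ and $\kappa$. Moreover, $\|\nu qG'_\kappa-\mu\|_1\le\|\nu q-\mu\|_1\le\varepsilon'$.

Fix $n$ large. For all small $\kappa$, the concatenation then has accuracy $\varepsilon'+5\eta<\varepsilon$ on $K$. Let $\eta\downarrow0$ and then $\varepsilon'\uparrow\varepsilon$, using Lemma 2.3(c).

*Part (iii).* Repeat the construction with a minimizer for $D_0$ and any $\eta\in(0,1]$, so that $\nu q=\mu$. On the torus we may take $G_\kappa(x,\cdot)\in\mathcal C$. The $C^2$ bound on the last kernel gives
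$$\|\nu Q_{n,\kappa}G'_\kappa-\mu\|_{C^1}\le C_2\|\nu Q_{n,\kappa}-\mu\|_{\mathrm{BL}} .$$
By (3.1), and since $\mu$ is bounded below, the Fisher information can be made arbitrarily small, uniformly in $x$.

Conversely, the log-Sobolev and Pinsker inequalities on the torus give $\|p-\mu\|_1^2\le C\,\mathrm I(p\|\mu)$. The lower bound follows from (i) and Lemma 2.3(b). ∎

### 3.2. Approximation of generalized flows

We color the fluid according to its starting position. The colors first move through one another. We then separate them into thin layers at almost no cost in action, after which a single velocity field nearly carries all of them.

A *composition* is a measurable map $c=(c_1,\dots,c_N)$ with $c_\alpha\ge0$ and $\sum c_\alpha=1$. It is a *coloring* if every $c_\alpha$ takes values in $\{0,1\}$. Since $\mu$ has no atoms, colorings are dense in compositions for weak-$*$ convergence in $L^\infty$, written $\rightharpoonup$.

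Let $\mathcal B$ be a closed ball in $\mathbb R^d$, or the whole torus. A *mixture flow* consists of smooth, strictly positive compositions $c(t,\cdot)$ and smooth velocities $v_\alpha(t,\cdot)$ supported in $\mathcal B$, for $0\le t\le1$, such that
$$\partial_t(c_\alpha\mu)+\nabla\cdot(c_\alpha\mu v_\alpha)=0 .$$
Its action and its overlap are
$$\mathcal A=\sum_\alpha\int_0^1\!\!\int c_\alpha|v_\alpha|^2\,d\mu\,dt,\qquad \mathcal O=\sum_{\alpha\ne\beta}\int_0^1\!\!\int_{\mathcal B}c_\alpha c_\beta\,d\mu\,dt .$$

**Lemma 3.4.** *Let $Z$ be a generalized flow of finite action and $(E_\alpha)$ a finite Borel partition of $\Omega$. Put $\rho_\alpha(t)=\mathbb P(Z_0\in E_\alpha,\,Z_t\in\cdot\,)$. For every $\eta>0$ there is a mixture flow with $\mathcal A<\mathcal A(Z)+\eta$ and*
$$\sum_\alpha\|c_\alpha(t)\mu-\rho_\alpha(t)\|_1<\eta\qquad\text{for }t=0,1 .$$

*Proof.* On the torus let $R$ be the identity. On $\mathbb R^d$ let $R(x)=x/\sqrt{1+\vartheta|x|^2}$ with $\vartheta$ small. This map is $1$-Lipschitz and has bounded range. The density of $R_\#\mu$ at $y=R(x)$ is $\mu(x)(|x|/|y|)^{d+2}$. By (2.1), it is at most $\mu(y)$ outside a fixed ball. Inside that ball, its ratio to $\mu(y)$ tends uniformly to $1$ as $\vartheta\to0$.

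Extend $Z$ by constants outside $[0,1]$. Define densities and momenta by
$$\mathbb E\big[1_{E_\alpha}(Z_0)\,\delta_{R(Z_t)}\big],\qquad \mathbb E\Big[1_{E_\alpha}(Z_0)\,\tfrac d{dt}R(Z_t)\,\delta_{R(Z_t)}\Big].$$
They solve the continuity equation. Mollify them in space and time at scale $s$, and rescale $[-s,1+s]$ to $[0,1]$. We obtain smooth, compactly supported solutions $(\tilde\rho_\alpha,\tilde m_\alpha)$. By Jensen's inequality,
$$\sum_\alpha\iint|\tilde m_\alpha|^2/\tilde\rho_\alpha\le(1+2s)\mathcal A(Z).$$

The density $\nu=\sum\tilde\rho_\alpha$ does not depend on time. Given $\delta>0$, we have $\nu\le(1+\delta)\mu$ if $\vartheta$ and then $s$ are small. At $t=0,1$, we also have $\tilde\rho_\alpha\to\rho_\alpha$ in $L^1$ in this limit. Now set
$$c_\alpha\mu=\frac{\tilde\rho_\alpha}{1+2\delta}+\frac1N\Big(\mu-\frac\nu{1+2\delta}\Big),\qquad c_\alpha\mu v_\alpha=\frac{\tilde m_\alpha}{1+2\delta}.$$
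The added term is positive and static, so this is a mixture flow and the action has not increased. Take $\delta$ small. ∎

The next lemma uses localized plane waves, as in convex integration [10]. A differential inclusion approach to mixing at fixed energy appears in [14].

**Lemma 3.5.** *Suppose a mixture flow satisfies $\mathcal A<\mathcal A_0$ and $|v_\alpha|<M$. Then there are mixture flows of arbitrarily small overlap with the same $\mathcal B$, $c(0)$ and $c(1)$, satisfying the same two bounds.*

*Proof.* Take any flow in this class and any $\alpha\ne\beta$. Fill $(0,1)\times\mathcal B$, up to small measure, with finitely many disjoint small cubes in its interior. In one such cube, $v_\alpha$ and $v_\beta$ are close to constants $\bar v_\alpha$ and $\bar v_\beta$. Since $d\ge2$, there is a unit vector $e\perp\bar v_\alpha-\bar v_\beta$.

Let $0\le\theta\le1$ be a cutoff supported in the cube and equal to $1$ on most of it. Put
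$$\chi=\tfrac13\theta\mu c_\alpha c_\beta,\qquad W=\lambda^{-1}\chi\sin\big(\lambda\,e\cdot(x-t\bar v_\alpha)\big)\,e,\qquad \varrho=\nabla\cdot W .$$
To the density and momentum of colors $\alpha$ and $\beta$, add respectively
$$\big(\varrho,\ \varrho\bar v_\alpha-(\partial_t+\bar v_\alpha\cdot\nabla)W\big)\qquad\text{and}\qquad-\big(\varrho,\ \varrho\bar v_\beta-(\partial_t+\bar v_\beta\cdot\nabla)W\big).$$
Both pairs solve the continuity equation, and the total density is unchanged. Do this in every cube.

As $\lambda\to\infty$, we have $\varrho=\chi\cos(\lambda e\cdot(x-t\bar v_\alpha))+O(1/\lambda)$. So the two densities keep at least half their original values. The phase is transported by both $\bar v_\alpha$ and $\bar v_\beta$, so both material derivatives of $W$ are $O(1/\lambda)$. Each velocity therefore changes by at most its oscillation in the cube plus $O(1/\lambda)$. Since $\varrho\rightharpoonup0$, the action also changes arbitrarily little. Thus the new flow stays in the class.

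Because $\sum_{\alpha\neq\beta} c_\alpha c_\beta=1-\sum c_\alpha^2$, the decrease of the overlap tends to the sum over the cubes of $\iint\chi^2/\mu\,dx\,dt$. We can therefore make it at least
$$\frac1{10}\int_0^1\!\!\int_{\mathcal B}c_\alpha^2c_\beta^2\,d\mu\,dt .$$
For the best pair $\alpha,\beta$, this is at least $\mathcal O^2/(10N^4)$. Hence the infimum of $\mathcal O$ over the class is zero. ∎

It remains to realize a mixture flow by one field. Define $\mathsf d(c,c')$ as the infimum of all $\ell$ with the following property: for every sequence of colorings $b^n\rightharpoonup c$, there are stirring fields of lengths at most $\ell+o(1)$ whose end maps satisfy $b^n\circ\Phi_n^{-1}\rightharpoonup c'$.

Concatenation gives the triangle inequality for $\mathsf d$. Also, $\mathsf d(c,c\circ\Phi^{-1})$ is at most the length of any stirring field with end map $\Phi$.

In the next two lemmas we compute in the chart $\Psi$, within a fixed compact neighborhood of $\Psi(\mathcal B)$. Lengths and actions in the statements refer to the original metric. On this neighborhood it is comparable to the Euclidean metric of the chart.

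**Lemma 3.6.** *Suppose $c$ and $c'$ agree outside a finite family of disjoint cubes of side $\delta$, and have equal integrals over each cube. Then $\mathsf d(c,c')\le C\delta\|c-c'\|_{L^1}^{1/2}$, where $C=C(V,\mathcal B)$.*

*Proof.* Choose a measurable stochastic matrix $k(x)$, equal to the identity outside the cubes, with
$$\sum_\alpha c_\alpha k_{\alpha\beta}=c_\beta',\qquad \sum_\alpha c_\alpha(1-k_{\alpha\alpha})\le\sum_\alpha|c_\alpha-c_\alpha'| .$$
Given $b^n\rightharpoonup c$, recolor each set $\{b_\alpha^n=1\}$ finely in the proportions $k_{\alpha\beta}$. This gives colorings $\tilde b^n\rightharpoonup c'$ with
$$\limsup|\{b^n\ne\tilde b^n\}|\le\|c-c'\|_{L^1}.$$
After a change on a set of vanishing measure, $b^n$ and $\tilde b^n$ have equal color volumes in every cube. Apply Lemma A.1 in all the cubes simultaneously, with error tending to zero. The actions add, and the length is at most the square root of the action. ∎

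**Lemma 3.7.** *A mixture flow with $|v_\alpha|\le M$ satisfies*
$$\mathsf d(c(0),c(1))\le\mathcal A^{1/2}+C(V,\mathcal B,M)\,\mathcal O^{1/2}.$$

*Proof.* The mean velocity $u=\sum c_\alpha v_\alpha$ is a stirring field of length at most $\mathcal A^{1/2}$. In the chart,
$$\partial_tc_\alpha+u\cdot\nabla c_\alpha=-\nabla\cdot j_\alpha,\qquad j_\alpha=c_\alpha(v_\alpha-u).$$
We have $\sum j_\alpha=0$ and $|j_\alpha|\le CMc_\alpha\sum_{\beta\ne\alpha}c_\beta$.

Let $\Phi_{s,t}$ be the flow of $u$, which preserves volume. Over a time step $\tau$, Duhamel's formula gives
$$c(t+\tau)=c(t)\circ\Phi_{t,t+\tau}^{-1}-\nabla\cdot J,\qquad J=\int_t^{t+\tau}(\Phi_{s,t+\tau})_*j(s)\,ds .$$
Here $J=\tau j(t)+O(\tau^2)$ in $C^1$. Constants in $O(\cdot)$ may depend on the mixture flow.

Put $\delta=m\tau$, where $m$ and $1/\delta$ are integers. Consider the $2^d$ grids of mesh $\delta$ shifted by $\{0,\delta/2\}^d$. Take a smooth partition of unity $(\psi_l)_{l\le2^d}$ such that $\psi_l$ vanishes near the faces of the $l$-th grid and $|\nabla\psi_l|\le C/\delta$. Then $\nabla\cdot(\psi_lJ_\alpha)$ has integral zero on each cube of that grid, and
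$$|\nabla\cdot(\psi_lJ_\alpha)|\le C|j_\alpha(t)|/m+O(\tau).$$

Choose $m=m(V,\mathcal B,M)$ so that the first terms on the right sum to at most $c_\alpha(t)/2$. Starting from $c(t)\circ\Phi_{t,t+\tau}^{-1}$, subtract the $2^d$ divergences one at a time. For small $\tau$, all intermediate states are compositions, because $c_\alpha$ is bounded below on $[0,1]\times\mathcal B$. Lemma 3.6 yields
$$\mathsf d(c(t),c(t+\tau))\le\int_t^{t+\tau}\|u\|_{L^2(\mu)}ds+C\tau\big(\|j(t)\|_{L^1}+O(\tau)\big)^{1/2},$$
with $C=C(V,\mathcal B,M)$. Sum over the steps, let $\tau\to0$, and use $\int_0^1\|j\|_{L^1}dt\le CM\mathcal O$. ∎

*Proof of Proposition 3.2.* Fix a finite partition and $\eta>0$. Lemma 3.4 gives a mixture flow, and thereby fixes $\mathcal B$ and $M$. Lemmas 3.5 and 3.7 give $\mathsf d(c(0),c(1))^2\le\mathcal A(Z)+\eta$.

Take colorings $b^n\rightharpoonup c(0)$. The expression $|b-1_{E_\alpha}|$ is affine in $b\in[0,1]$, so $\sum_\alpha\|b_\alpha^n-1_{E_\alpha}\|_{L^1(\mu)}<\eta$ for large $n$. Hence there is a stirring field of length at most $(\mathcal A(Z)+\eta)^{1/2}+\eta$ whose end map satisfies
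$$\sum_{\alpha,\beta}\big|\mu(E_\alpha\cap\Phi^{-1}E_\beta)-\mathbb P(Z_0\in E_\alpha,Z_1\in E_\beta)\big|\le3\eta .$$
Let $\eta\to0$ along increasing partitions that generate the Borel sets. The claimed convergence holds for the corresponding simple functions. By density it extends to $f,g\in L^2(\mu)$, and then to $f\in L^1(\mu)$ and $g\in L^\infty$. ∎

### 3.3. Smoothing uniformly in the noise

In bounded time, the noise alone smooths only at scale $\sqrt\kappa$. A shear of wavelength $\sqrt\kappa$ turns this small noise into a random displacement of order one.

*Proof of Proposition 3.3.* We begin on the torus. The argument works for any integer side length.

*Step 1: the stages.* Let $k\in2\pi\mathbb N$ be large, with $\tau_k:=1/(\kappa k^2)\le1$. Given a direction $i$, pick $j\ne i$ and put $\psi=\sin(kx_j)/(2k)$. Define
$$u=\frac{\partial_j(\mu\psi)e_i-\partial_i(\mu\psi)e_j}{\mu}=\frac{\cos(kx_j)}2e_i+\frac{\sin(kx_j)}{2k}(\partial_iV\,e_j-\partial_jV\,e_i). \tag{3.2}$$
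Then $\nabla\cdot(\mu u)=0$ and $|u|\le1$. A *shear stage* runs this field for time $\tau_k$. A *rest stage* runs $u=0$ for time $\tau_k$.

Normalize the time of a stage to $\sigma\in[0,1]$. In a shear stage, $h=p/\mu$ solves
$$\partial_\sigma h=k^{-2}\Delta h-\tfrac{\tau_k}2\cos(kx_j)\,\partial_ih+F,\qquad F=w\cdot k^{-1}\nabla h, \tag{3.3}$$
where
$$w=-k^{-1}\nabla V-\tfrac{\tau_k}2\sin(kx_j)(\partial_iV\,e_j-\partial_jV\,e_i).$$
In a rest stage the trigonometric terms are absent.

*Step 2: the gain in one stage.* Let $\omega>0$ be a weight on frequencies with $\omega(\xi+\xi')\le\omega(\xi)(1+|\xi'|)^r$. Put $\|h\|_\omega^2=\sum\omega(\xi)^2|\hat h(\xi)|^2$. For a shear stage, assume also that $\omega$ is $k\mathbb Z^d$-periodic.

Multiplication by $\nabla V$ is bounded in this norm by a constant $C(V,r)$. By periodicity of $\omega$, multiplication by $e^{\pm \mathrm ikx_j}$ is an isometry and $\cos(kx_j)\partial_i$ is skew-adjoint. The energy estimate for (3.3) therefore gives
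$$\int_0^1\|F\|_\omega^2\,d\sigma\le C\int_0^1\|k^{-1}\nabla h\|_\omega^2\,d\sigma\le C\|h(0)\|_\omega^2 .$$

Let $S_0(\sigma)$ be the semigroup of (3.3) without $F$. It commutes with the multiplier $\omega$ and preserves $\xi_i$. Apply Lemma A.2 with $y=kx_j$ and $b=\tau_k\xi_i/2$. On functions with a given $\xi_i$, this gives
$$\|S_0(\sigma)\|\le Ce^{-\sigma\beta/C},\qquad \beta=(1+\tau_k|\xi_i|)^{1/5}.$$
For a rest stage, the same bound holds on each frequency with $\beta=(1+|\xi|/k)^2$. Duhamel's formula and the Cauchy–Schwarz inequality in $\sigma$, applied on each of these orthogonal subspaces, yield
$$\|h(1)\|_{\omega\sqrt\beta}\le C(V,r)\,\|h(0)\|_\omega . \tag{3.4}$$

*Step 3: iteration.* Fix an integer $N>5(d/2+3)$. For small $\kappa$, choose $k$ with
$$\eta/4\le(20d+1)N\tau_k\le\eta/2,$$
and put $m=\lceil k^{1/4}\rceil$. Perform, in order:

1. $10N$ shear stages in each direction, with wave number $k$;
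2. $10N$ shear stages in each direction, with wave number $mk$;
3. $N$ rest stages, with wave number $k$.

Start with $\omega=1$. After each shear stage, replace $|\xi_i|$ in (3.4) by its distance to $k\mathbb Z$ or $mk\mathbb Z$, according to the wave number in use. This decreases the weight and keeps it periodic. The exponent $r$ stays bounded in terms of $d$ and $N$. The resulting propagator $S$ thus satisfies $\|Sh\|_{\omega_*^N}\le C\|h\|_{L^2}$, where
$$\omega_*(\xi)=\Big(1+\frac{|\xi|}k\Big)\prod_{i=1}^d\big(1+\tau_k\operatorname{dist}(\xi_i,k\mathbb Z)\big)\Big(1+\frac{\tau_k}{m^2}\operatorname{dist}(\xi_i,mk\mathbb Z)\Big).$$

Note that $\tau_k$ is bounded below independently of $\kappa$. We bound $\omega_*$ from below in three ranges, with constants independent of $\kappa$.

- If $|\xi|_\infty\le k/2$, then $\omega_*\gtrsim1+|\xi|$.
- If $k/2<|\xi|_\infty\le mk/2$, then $\omega_*\gtrsim|\xi|/m^2\gtrsim|\xi|^{1/2}$.
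- If $|\xi|_\infty>mk/2$, then $\omega_*\ge|\xi|/k\gtrsim|\xi|^{1/5}$.

Hence $S$ maps $L^2$ to $H^{N/5}\subset C^3$ with a bound independent of $\kappa$.

The $L^2(\mu)$-adjoint $S^*$ is the propagator of $-u$ run backward in time; this device is also used in [15]. So $SS^*$ comes from a stirring field of duration at most $\eta$. Write $(Sh)(x)=\langle s_x,h\rangle_{L^2(\mu)}$. The map $x\mapsto s_x$ is uniformly bounded in $C^2(\mathbb T^d;L^2(\mu))$. The transition density of $SS^*$ is $\langle s_x,s_y\rangle_{L^2(\mu)}\,\mu(y)$, which proves the claim on the torus.

*Step 4: localization.* On $\mathbb R^d$, take a ball $O$ containing the $2$-neighborhood of $K$. Choose a smooth potential on a large torus that agrees with $V$ on $O$. Use the same stages on $\mathbb R^d$, replacing $\psi$ in (3.2) by $\chi\psi$. Here $0\le\chi\le1$ is a fixed cutoff, equal to $1$ on $O$ and supported in one period cell. We still have $|u|\le1$ for large $k$.

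The two diffusions agree until they leave $O$. Their stirring speed and duration are at most $1$, so the exit probability tends to zero uniformly for starting points in $K$. Take $g_\kappa$ to be the torus density multiplied by $\chi(x)\chi(y)$. ∎

## 4. Example I: the uniform distribution

When $V=0$ on $\mathbb T^d$ and $a=\mathbb I$, the density of (2.2) is a passive scalar stirred at fixed kinetic energy. The limit in Theorem 3.1 is then explicit for every accuracy.

**Corollary 4.1.** *Let $V=0$, $Q=[-\frac12,\frac12)^d$ and $0\le\varepsilon<1$. Choose $r$ so that $Q_r=Q\cap\{|w|\le r\}$ has volume $1-\varepsilon/2$. Then*
$$D_\varepsilon^2=\int_{Q_r}|w|^2dw .$$
*In particular, $D_0=\sqrt{d/12}$.*

*Proof.* Let $Z$ be a competitor, and let $W\in Q$ represent $Z_1-Z_0$. Then $\mathcal A(Z)\ge\mathbb E|W|^2$. The law of $W$ is within $\varepsilon$ of the uniform law. It therefore dominates a density that is bounded by $1$ and has mass at least $1-\varepsilon/2$. This gives the lower bound.

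For equality, draw $W$ uniformly from $Q$, independently of $Z_0$, and replace it by $0$ if it lies outside $Q_r$. Take $Z_t=Z_0+tW$. ∎

## 5. Example II: Gaussian and strongly convex potentials

Let $\Omega=\mathbb R^d$, and write $\operatorname{Var}\mu$ for the trace of the covariance matrix of $\mu$. Among targets of a given variance, the Gaussians have the smallest $D_0$.

**Corollary 5.1.** *Under (2.1),*
$$D_0\ge\frac\pi2\sqrt{\operatorname{Var}\mu},$$
*with equality if and only if $\mu$ is Gaussian. If $\nabla^2V\succeq\lambda\mathbb I$ with $\lambda>0$, then $D_0\le\frac\pi2\sqrt{d/\lambda}$.*

*Proof.* Center $\mu$. A generalized flow is a curve on the sphere of radius $\sqrt{\operatorname{Var}\mu}$ in $L^2(\mathbb P;\mathbb R^d)$. Independent endpoints are orthogonal, so the curve is at least as long as a quarter of a great circle.

If equality holds, a minimizer must be
$$Z_t=\cos(\pi t/2)\,Z_0+\sin(\pi t/2)\,Z_1 . \tag{5.1}$$
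Then $(Z_0+Z_1)/\sqrt2\sim\mu$. Iterating and applying the central limit theorem shows that $\mu$ is Gaussian. Conversely, the classical rotation (5.1) is a generalized flow for every centered Gaussian.

If $\nabla^2V\succeq\lambda\mathbb I$, Caffarelli's theorem [7] gives a $\lambda^{-1/2}$-Lipschitz map sending the standard Gaussian to $\mu$. Apply it to (5.1). ∎

**Remark.** For $V=\frac12x^{\mathsf T}Hx$, the usual choice is $a=\mathbb I$ and $\gamma=J(t)\nabla V$ with $J(t)$ skew-symmetric. The mean then evolves by a matrix of determinant $e^{-t\operatorname{tr}H}$. Its worst-case decay rate is therefore at most $\operatorname{tr}H/d$, however large $J$ is. Such drifts cannot give a mixing time of order $1/U$.

## 6. Example III: time-independent coefficients

Let $t_{\mathrm{st}}$ be defined like $t_*$, but using only pairs $(a,\gamma)$ that do not depend on time. They may still depend on $U$ in any way.

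### 6.1. A logarithmic loss in dimension two

**Theorem 6.1.** *Let $V\in C^\infty(\mathbb T^2)$ and $\varepsilon\in(0,1)$. There is $c_0=c_0(V,\varepsilon)>0$ such that, for all large $U$,*
$$t_{\mathrm{st}}(U,\varepsilon)\ge c_0\frac{\sqrt{\log U}}U .$$
*In particular, $t_{\mathrm{st}}(U,\varepsilon)/t_*(U,\varepsilon)\to\infty$.*

The idea is as follows. If a steady flow mixes quickly, the flux between a source and a nearby sink is almost parallel to $u$. Its stream function is then almost conserved, and mixing forces it to be almost constant. Summing over a grid of sources shows that this is impossible. The passage to stream functions resembles Keller's duality [17], and the summation is suggested by the fundamental cycles in the planar separator theorem [20].

*Proof.* Let $P_t$ be the semigroup of a time-independent generator (2.3), and suppose it has accuracy $\varepsilon$ at time $T$. The worst-case $L^1$ error is nonincreasing and submultiplicative. After replacing $T$ by $\max(1,C_\varepsilon T)$, we may assume $T\ge1$ and
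$$\|P_Tg-\mu(g)\|_\infty\le\tfrac1{100}\|g\|_\infty . \tag{6.1}$$
Put $n=\lceil\kappa^{-1/12}\rceil$. We assume $T\le c_1\sqrt{\log n}$, with $c_1=c_1(V)$ small, and derive a contradiction for small $\kappa$. Constants $C$ depend only on $V$, and $L^p$ norms refer to $\mu$.

*Step 1: fluxes.* For smooth $f$ with $\mu(f)=0$, the function $\theta=-\int_0^\infty P_tf\,dt$ is a smooth solution of $L\theta=f$. By (6.1) and integration by parts,
$$\|\theta\|_\infty\le2T\|f\|_\infty,\qquad \kappa\int\langle\nabla\theta,A\nabla\theta\rangle\,d\mu\le2T\|f\|_\infty^2 .$$
The field $F[f]=\mu(\theta u+\kappa A\nabla\theta)$ is linear in $f$ and satisfies $\nabla\cdot F[f]=\mu f$. Since $u\times u=0$ and $A\preceq\mathbb I$,
$$\|F[f]\|_{L^2}\le CT\|f\|_\infty,\qquad \|u\times F[f]\|_{L^1}\le C\sqrt{\kappa T}\,\|f\|_\infty . \tag{6.2}$$

*Step 2: stream functions.* Let $(\psi_i)_{i\in(\mathbb Z/n\mathbb Z)^2}$ be a smooth partition of unity. We take $\psi_i$ supported in the open square of side $2/n$ centered at $i/n$, with $|\nabla\psi_i|\le Cn$. Define
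$$w_{ij}=\psi_j\nabla^\perp\psi_i-\psi_i\nabla^\perp\psi_j,\qquad f_{ij}=\mu^{-1}\nabla\cdot w_{ij},\qquad H_{ij}=w_{ij}-F[f_{ij}] .$$
Then $\|f_{ij}\|_\infty\le Cn^2$. The field $H_{ij}$ is divergence free, and it vanishes unless $j$ is one of the eight neighbors of $i$. Since $\sum_jw_{ij}=\nabla^\perp\psi_i$ and $\sum_jf_{ij}=0$,
$$H_{ji}=-H_{ij},\qquad \sum_jH_{ij}=\nabla^\perp\psi_i . \tag{6.3}$$

We next remove the means $\int H_{ij}\,dx\in\mathbb R^2$. Among these vectors, choose a basis of their span with maximal volume. It has at most two elements. By Cramer's rule, every mean is a combination of the basis vectors with coefficients in $[-1,1]$. Subtract from $H_{ij}$ the same combination of the corresponding fields. The coefficients depend linearly on the mean, and $\int\nabla^\perp\psi_i\,dx=0$, so (6.3) is preserved.

The corrected fields have the form $\nabla^\perp\phi_{ij}$ with $\phi_{ij}$ smooth on $\mathbb T^2$. Normalize so that $0$ is a $\mu$-median of $\phi_{ij}$ and $\phi_{ji}=-\phi_{ij}$. Then $\phi_{ij}=0$ unless $i$ and $j$ are neighbors, and there are constants $\lambda_i$ with
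$$\sum_j\phi_{ij}=\psi_i+\lambda_i . \tag{6.4}$$

*Step 3: each stream function is small on most of the torus.* Fix $\phi=\phi_{ij}$. At most three of the fields $w_{i'j'}$ enter its definition. Let $\Sigma$ be a union of three squares of side $2/n$ containing their supports. By (6.2),
$$\|\nabla\phi\|_{L^2}\le CTn^2,\qquad \|u\cdot\nabla\phi\|_{L^1(\mathbb T^2\setminus\Sigma)}\le C\sqrt{\kappa T}\,n^2 .$$

In dimension two there is a smooth logarithmic cutoff $0\le\chi\le1$ that vanishes on $\Sigma$, equals $1$ outside three discs of radius $n^{-1/2}$, and satisfies $\|\nabla\chi\|_{L^2}\le C/\sqrt{\log n}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $g=\chi\,\zeta(\pm n^3\phi)$. Lemma 2.1 gives
$$\|g-P_Tg\|_{L^1}\le T\|u\cdot\nabla g\|_{L^1}+\sqrt{2\kappa T}\,\|\nabla g\|_{L^2}\le\frac{CT}{\sqrt{\log n}}+C\sqrt\kappa\,T^{3/2}n^5 .$$
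For small $c_1$ and $\kappa$, this is at most $1/100$. By (6.1), $\|g-\mu(g)\|_{L^1}\le1/50$.

The function $g$ is nonnegative and vanishes on a set of measure at least $1/2$. Hence
$$\mu(g)\le2\int(\mu(g)-g)_+\,d\mu=\|g-\mu(g)\|_{L^1}\le\tfrac1{50}.$$
Using both signs, we obtain for large $n$
$$\mu\big(|\phi|\ge n^{-3}\big)\le\tfrac1{25}+\tfrac Cn\le\tfrac1{10}.$$

*Step 4: summation.* For each $i$, we have $8/10+\mu(\operatorname{supp}\psi_i)<1$. So there is a point at which $\psi_i=0$ and all eight functions $\phi_{ij}$ are smaller than $n^{-3}$ in absolute value. By (6.4), $|\lambda_i|\le8n^{-3}$. Summing (6.4) over $i$ and using antisymmetry gives
$$0=1+\sum_i\lambda_i\ge1-8/n,$$
a contradiction. The last assertion of the theorem follows from Theorem 3.1(i). ∎

### 6.2. A factor of two for Gaussian targets

**Theorem 6.2.** *On $\mathbb R^d$, under (2.1),*
$$\lim_{\varepsilon\to0}\,\sup_K\,\liminf_{U\to\infty}U\,t_{\mathrm{st}}(U,\varepsilon,K)\ge\pi\sqrt{\operatorname{Var}\mu}.$$
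*For a Gaussian target, the right side equals $2D_0$.*

*Proof.* Suppose the left side is less than some $T<\infty$. There is then a sequence of time-independent rescaled dynamics, with $\kappa\to0$, whose error at time $T$ tends to zero on every compact set. The same holds at all later times.

Center $\mu$, start each process from $\mu$, and put $\Gamma(t)=\mathbb E\langle X_0,X_{|t|}\rangle$. By stationarity, $\Gamma$ is positive definite. For $t\ge T$, the law of $(X_0,X_t)$ converges to $\mu\otimes\mu$. Its marginals are fixed and have finite variance, so $\Gamma(t)\to0$.

Fix an integer $m\ge2$. Pass to a subsequence along which $\Gamma(jT/m)\to\Gamma_j$ for all $j\in\mathbb Z$. Then $\sum\Gamma_je^{\mathrm ij\theta}$ is a nonnegative trigonometric polynomial of degree at most $m-1$. Fejér's inequality [11] for such polynomials states that $|\Gamma_1|\le\Gamma_0\cos\frac\pi{m+1}$.

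Lemma 2.1 gives $2(\Gamma_0-\Gamma_1)\le(T/m)^2$. Since $\Gamma_0=\operatorname{Var}\mu$,
$$T^2\ge2m^2\Big(1-\cos\frac\pi{m+1}\Big)\operatorname{Var}\mu .$$
Let $m\to\infty$. The last assertion is Corollary 5.1. ∎

## 7. Discussion

For a strong drift of prescribed kinetic energy, the best choice of time-dependent coefficients is governed by a least action problem for an incompressible fluid. The drift performs all the macroscopic transport. The noise is needed only in two arbitrarily short periods, at the beginning and at the end.

The results have three limitations. Theorem 3.1 gives no rate of convergence in $U$. The nearly optimal drifts oscillate on fine scales and use global knowledge of $V$, so they provide a benchmark for samplers rather than an algorithm. The temperature is fixed, and the corresponding problem along an annealing path is not treated.

We also do not claim that the lower bounds of Section 6 are attained. It would be interesting to know whether $\sqrt{\log U}/U$ is the exact order for steady drifts on $\mathbb T^2$.

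## Appendix

The first lemma belongs to the theory of discrete flows begun by Shnirelman [23]. Exchanges of adjacent cubes by smooth flows are also used in [6].

**Lemma A.1.** *Let $b,b'$ be colorings of a cube $Q\subset\mathbb R^d$ of side $\delta$, $d\ge2$, with equal color volumes. For every $\eta>0$ there is a divergence-free field $u$ on $[0,1]\times Q$, smooth apart from finitely many jumps in time and compactly supported inside $Q$, such that*
$$\int_0^1\!\!\int_Q|u|^2\le C_d\,\delta^2\,|\{b\ne b'\}|+\eta,$$
*and whose end map satisfies $\|b\circ\Phi^{-1}-b'\|_{L^1}\le\eta$.*

*Proof.* By scaling, take $\delta=1$. Fix $\varphi>|\{b\ne b'\}|$, and divide $Q$ into $n^d$ cells with $n$ large. Up to an arbitrarily small $L^1$ error, both colorings are constant on cells and differ by a permutation $\sigma$ that moves at most $\varphi n^d$ cells. Call these cells marked.

A *round* is a set of disjoint exchanges of adjacent cells. Every permutation of a path with $n$ vertices is a product of at most $n$ rounds. For a product of graphs, the required number of rounds satisfies $rt(G\times G')\le2\,rt(G)+rt(G')$. Both facts are in [1]. Hence $2dn$ rounds suffice on any box with sides at most $n$.

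Route the marked cells into a slab of $\min(n,\lceil\varphi n\rceil)$ layers. Omit every exchange of two unmarked cells, which does not change the paths of the marked ones. Call the resulting permutation $\sigma_1$. Then $\sigma_1\sigma\sigma_1^{-1}$ is supported in the slab and can be routed inside it. Thus $\sigma$ is a product of $6dn$ rounds, each with at most $(\varphi+1/n)n^d$ exchanges.

It remains to exchange two cells. On $[-2,2]\times[-1,1]$, let
$$H=\big((x_1/2)^{2l}+x_2^{2l}\big)^{1/l}.$$
This function is even and homogeneous of degree two. All orbits of $\nabla^\perp H$ therefore have the same period, namely the area of $\{H\le1\}$, and the half-period map is $x\mapsto-x$. On $\{H\le1\}$, the speed and the period are bounded independently of $l$.

Multiply $\nabla^\perp H$ by a cutoff in $H$ supported in $(0,1)$, and by a cutoff in the remaining coordinates. For large $l$, this smooth divergence-free field exchanges the two halves up to arbitrarily small volume. After scaling, one exchange in unit time has action at most $Cn^{-d-2}$, with $C$ independent of the accuracy.

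Give each round time $1/(6dn)$. The total action is at most
$$(6dn)^2\,(\varphi+1/n)n^d\,Cn^{-d-2}=C_d(\varphi+1/n).$$
Volume-preserving maps do not amplify $L^1$ errors, so the total error of the finitely many exchanges can be made arbitrarily small. ∎

The second lemma is a weak form of enhanced dissipation by a shear flow [4, 25]. We include a proof because we need uniformity in the length of the circle.

**Lemma A.2.** *Let $\mathcal H=-\partial_y^2+\mathrm ib\cos y$ on $L^2(\mathbb R/2\pi n\mathbb Z)$, with $b\in\mathbb R$ and $n\in\mathbb N$. There is an absolute constant $C$ such that*
$$\|e^{-\sigma\mathcal H}\|\le C\exp\big(-\sigma(1+|b|)^{1/5}/C\big)\qquad\text{for }0\le\sigma\le1 .$$

*Proof.* Wei's theorem [25] states that an m-accretive operator satisfies $\|e^{-\sigma\mathcal H}\|\le e^{\pi/2-\sigma s_*}$, where
$$s_*=\inf\{\|(\mathcal H-\mathrm i\lambda)f\|:\ \|f\|=1,\ \lambda\in\mathbb R\}.$$
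It suffices to show $1+s_*\ge|b|^{1/5}/C$ for $|b|\ge1$.

Let $\|f\|=1$ and $s=\|(\mathcal H-\mathrm i\lambda)f\|$. Pairing with $f$ gives $\|f'\|^2\le s$. Put $w=\cos y-\lambda/b$ and $\delta=|b|^{-2/5}$. Let $\chi$ be $w/\delta$ truncated to $[-1,1]$. Pairing with $\chi f$ and taking imaginary parts gives
$$|b|\,\delta\int_{|w|\ge\delta}|f|^2\le s+\sqrt s/\delta .$$

In each interval of length $2\pi$, the set $\{|w|<\delta\}$ has measure at most $C\sqrt\delta$. The Sobolev inequality on these intervals gives $\int_{|w|<\delta}|f|^2\le C\sqrt\delta\,(1+s)$. Adding the two estimates,
$$1\le C(1+s)\big(|b|^{-1}\delta^{-2}+\sqrt\delta\big)=2C(1+s)|b|^{-1/5}. \qquad ∎$$
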